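\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lst}{\le_{\mathrm{st}}}
\newcommand{\Wb}{\overline{W}}

\title{Parametrized dynamic priority policies for M/G/1 queues with arbitrarily many classes: completeness, equivalence and synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduling scheme is complete if every feasible set of mean waiting times is obtained for some value of its parameters. Gupta, Hemachandra and Venkateswaran proved that earliest due date (EDD), head of line priority jump (HOL-PJ), relative priority and probabilistic priority are complete in the 2-class M/G/1 queue, and that the first three are equivalent to delay dependent priority. They asked about $N$ classes.

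Our \emph{first main contribution} extends both conclusions to an arbitrary set of classes, which may be finite, countable or a continuum. The queue is non-preemptive and stable, and service times have class dependent distributions with a finite overall second moment. Strict priority between groups of classes is allowed, and is used only for targets on the boundary of the achievable region. For EDD, HOL-PJ, relative priority and delay dependent priority, each feasible target is achieved by \emph{exactly one} parameter, up to normalization. The main step for EDD is a comparison theorem: relaxing due dates makes the lateness of every class stochastically smaller. For probabilistic priority we prove completeness but not uniqueness.

Our \emph{second main contribution} concerns synthesis. If service times have a finite third moment, a feedback rule finds due dates that meet any feasible target within $\varepsilon$, in the load weighted $L^2$ norm, after $O(\varepsilon^{-2}\log(1/\varepsilon))$ exact evaluations of the mean waiting times. This bound does not depend on the target or on the number of classes. For finitely many classes, the relative priorities that meet a target minimize an explicit convex function.
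\end{abstract}

\noindent\textbf{Keywords:} Achievable region, Completeness, Dynamic priority scheduling, Earliest due date, Relative priority, Stochastic ordering, Synthesis.

\section{Introduction}

Computing and communication systems often promise different delays to different kinds of traffic. The number of kinds can be large. When jobs are told apart by their size, by a prediction of it, or by the price paid, there is a continuum of them. The operator of such a system would like a simple scheduling rule with one adjustable number per class. Three questions then arise. Can the rule deliver every feasible combination of mean delays? Do the delays determine the numbers? How are the numbers found?

Several rules of this type are classical. In delay dependent priority (DDP), priority grows with waiting time at a class dependent rate \cite{K64}. Earliest due date (EDD) priority adds a class dependent urgency number to the arrival time \cite{Gol}, and head of line priority jump (HOL-PJ) produces the same order by moving customers between queues \cite{LK}. Relative priority (RP) holds a weighted lottery among the waiting customers \cite{HW}. Probabilistic priority (PP) holds one among the non-empty queues \cite{JTK}. EDD with a general set of classes has also been studied for tail optimization, under the name of boost policies \cite{YS}.

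With finitely many classes, the feasible mean waiting time vectors form a polytope described by conservation laws (see \cite{K65}, \cite{CM}, \cite{FG}, \cite{SY}). A corresponding region for a continuum of types, in a preemptive model with exponential service, is used in \cite{EKT}, where it is generated by randomized priority rules and added delays. Mitrani and Hine \cite{MH} called a family of policies \emph{complete} if it fills the achievable region. Federgruen and Groenevelt \cite{FG} showed, for finitely many classes, that each point of the polytope is achieved by a unique rule combining DDP with strict priorities.

The closest work to ours is that of Gupta, Hemachandra and Venkateswaran \cite{GHV}. For two classes they proved completeness of EDD, RP, HOL-PJ and PP, and gave one-to-one transformations between the parameters of DDP and those of the first three. They left the extension to $N$ classes open and pointed to synthesis as a further challenge. With two classes the region is a segment, and monotonicity in a single parameter settles the matter. This is no longer so with three classes. For EDD there is the further obstacle that the known equations for the means involve the unknown waiting time distributions. Our contributions are as follows.
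\begin{enumerate}
\item Completeness and equivalence for an arbitrary set of classes, in the non-preemptive M/G/1 queue of Section \ref{sec:model}, with strict priority levels allowed.
\begin{itemize}
\item[-] For EDD, HOL-PJ, RP and DDP, the map from parameters to mean waiting times is a continuous bijection onto the achievable region. It is a homeomorphism if the set of classes is finite or countable (Theorem \ref{thm:main}). For PP the map is onto (Theorem \ref{thm:complete}).
\item[-] Under EDD, the lateness of each class is stochastically decreasing in all the urgency numbers (Lemma \ref{lem:compare}).
\end{itemize}
\item Synthesis.
\begin{itemize}
\item[-] An iteration for EDD with an error bound that is uniform in the target and in the number of classes (Theorem \ref{thm:synEDD}).
\item[-] A convex program for RP with finitely many classes (Theorem \ref{thm:synRP}).
\end{itemize}
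\end{enumerate}
The case of DDP with finitely many classes is the result of \cite{FG}, and the case of two classes is the result of \cite{GHV}.

We outline the method. To achieve a target, we make the parameter of each class a large multiple of the error in its mean waiting time. In the limit, the classes that wait too long have strict priority over the others, and feasibility of the target then shows that there are no such classes. Uniqueness for RP and DDP comes from writing the known mean value equations in an antisymmetric form. For RP these turn out to be the likelihood equations of the Bradley--Terry model, whose finite theory is due to Zermelo \cite{Zer} and Ford \cite{Ford}; see also \cite{AK}.

Uniqueness for EDD needs more. We derive Volterra equations for the lateness distributions, which are time inhomogeneous relatives of the Pollaczek--Khinchine integral equation, and obtain the comparison theorem from them. Unlike optimality results such as \cite{Moy}, which fix the due dates and vary the discipline, it fixes the discipline and varies the due dates. An argument of the gross substitutes type, familiar from equilibrium theory, then shows that the means determine the waiting time distributions, and these determine the parameter. The synthesis iteration uses the observation of Crandall and Tartar \cite{CT} that an order preserving map which commutes with the addition of constants is non-expansive.

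\subsection{Paper organization}
Section \ref{sec:model} sets up the model and the five schemes. Section \ref{sec:results} states the completeness and equivalence results, and Section \ref{sec:appl} applies them to synthesis and to size based scheduling. Section \ref{sec:disc} lists what remains open. The proofs are in Appendices \ref{app:par}--\ref{app:thm}.

\section{Dynamic priority policies and completeness for a general set of classes}\label{sec:model}

The classes form a standard Borel space $X$. Customers arrive at a single server according to a Poisson process with intensity $dt\,\lambda(dx)$, where $\Lambda=\lambda(X)\in(0,\infty)$. A class $x$ customer has an independent service time $S>0$ with distribution $G_x$. Let $\nu(dx)=E(S\mid x)\lambda(dx)$ be the load measure. We assume throughout that
\[
\rho=\nu(X)<1,\qquad W_0=\frac12\int E(S^2\mid x)\,\lambda(dx)<\infty .
\]
Sets and functions are measurable, and ``a.e.'' refers to $\nu$ or $\nu\otimes\nu$. The measures $\lambda$ and $\nu$ have the same null sets. If $X=\{1,\dots,N\}$, we write $\lambda_i>0$ and $\rho_i$ for their masses. Put
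\[
\Wb=\frac{W_0}{1-\rho},\qquad R=\frac{W_0}{(1-\rho)^2},\qquad f(r)=\frac{W_0\,r}{1-r}.
\]
A policy is \emph{admissible} if it has the following properties.
\begin{enumerate}
\item A service is never interrupted.
\item The server works whenever a customer is present.
\item The same rule is used in each busy period. It sees only the classes, arrival times and completed service times observed so far in that period, and independent random numbers.
\end{enumerate}
Let $W_x$ be the stationary waiting time of a class $x$ customer, and let $w(x)=EW_x$.

The length $B$ of a busy period and the set of its customers do not depend on the policy, and $EB^2<\infty$. Busy periods begin at rate $\gamma=\Lambda(1-\rho)$. Denote by $\tau_j,x_j,S_j,W_j$ the arrival time, class, service time and waiting time of the $j$th arrival in a busy period. Given its class, the service time of a customer is independent of its waiting time. The renewal reward theorem therefore gives, for non-negative or integrable $\varphi$,
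\begin{equation}\label{eq:cycle}
\int E\varphi(x,W_x)\,\nu(dx)=\gamma\,E\sum_j S_j\,\varphi(x_j,W_j).
\end{equation}
Write $j\to i$ if customer $j$ enters service while customer $i$ is waiting. For $A\subset X$ define
\[
\Delta(A)=\gamma\,E\sum_{j\to i}S_iS_j\,\mathbf 1\{x_i\in A,\ x_j\notin A\}.
\]
We need the classical conservation laws with their remainder term.

\begin{lem}\label{lem:cons}
For every admissible policy and every $A\subset X$,
\[
\int_A w\,d\nu=f(\nu(A))+\frac{\Delta(A)}{1-\nu(A)} .
\]
\end{lem}
\begin{proof} See Appendix \ref{app:lem}. \end{proof}

Thus the mean waiting times of every admissible policy belong to
\begin{equation}\label{eq:region}
\cA=\Big\{w\in L^1(\nu):\ \int_A w\,d\nu\ge f(\nu(A))\ \text{for all }A\subset X,\quad \int_X w\,d\nu=\rho\Wb\Big\}.
\end{equation}
For finite $X$ this is the usual polytope. A family of admissible policies is \textbf{\emph{complete}} if it achieves every $w\in\cA$. A set $A$ is \emph{tight} for $w$ if its inequality in \eqref{eq:region} is an equality. We call $w$ \emph{interior} if no set with $0<\nu(A)<\rho$ is tight, and a \emph{boundary} point otherwise. Each $w\in\cA$ satisfies $W_0\nu(A)\le\int_Aw\,d\nu\le f(\rho)-f(\rho-\nu(A))\le R\,\nu(A)$ for all $A$, so
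\begin{equation}\label{eq:bounds}
W_0\le w\le R\quad\text{a.e.}
\end{equation}

All five schemes will have the same parameter space. Take two functions $\ell,\theta:X\to\R$. At each service completion the server considers only the waiting customers with the smallest \emph{level} $\ell(x)$, and chooses among them by using $\theta$ as described below. The choice depends only on the gaps
\[
d(x,y)=\begin{cases}\theta(x)-\theta(y),&\ell(x)=\ell(y),\\ +\infty,&\ell(x)>\ell(y),\\ -\infty,&\ell(x)<\ell(y).\end{cases}
\]
A \emph{parameter} is such a function $d$, up to equality a.e. In particular, we do not distinguish between pairs $(\ell,\theta)$ that differ by an increasing relabelling of the levels or by adding a constant to $\theta$ on each level. Let $\cD$ be the set of parameters, with the metrizable topology of convergence in measure of $[-\infty,\infty]$-valued functions. We write $W_x^d$ and $w^d$ for the waiting times and their means, or $W_x^\theta$ and $w^\theta$ when $\ell$ is fixed. A parameter is \emph{ordinary} if $\ell$ can be taken constant. For two classes $\cD=[-\infty,\infty]$, which is the extended parameter range of \cite{GHV}. For $N$ classes, levels are the device used for DDP in \cite{FG}.

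The three mean value formulas quoted below hold for finitely many classes and ordinary parameters. They are collected in \cite[Equations (3)--(5)]{GHV}.

\subsection{Delay dependent priority (DDP) policy}
Put $b_x=e^{-\theta(x)}$. At time $t$ the server selects the customer with the largest value of $(t-\tau_j)b_{x_j}$. Kleinrock's formula \cite{K64} is
\begin{equation}\label{eq:DDP}
w_k=\Wb+\sum_{i:\,b_i>b_k}\rho_iw_k\Big(1-\frac{b_k}{b_i}\Big)-\sum_{i:\,b_i<b_k}\rho_iw_i\Big(1-\frac{b_i}{b_k}\Big).
\end{equation}

\subsection{Earliest due date (EDD) dynamic priority policy}
Put $u_x=\theta(x)$. The server selects the customer with the smallest due date $\tau_j+u_{x_j}$. We call $W_x-u_x$ the \emph{lateness} of class $x$. Goldberg's formula \cite{Gol} is
\begin{equation}\label{eq:EDD}
w_k=\Wb+\sum_{i:\,u_i<u_k}\rho_iE\min(W_k,u_k-u_i)-\sum_{i:\,u_i>u_k}\rho_iE\min(W_i,u_i-u_k).
\end{equation}

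\subsection{Relative priority (RP) policy}
Put $p_x=e^{-\theta(x)}$. Customer $j$ is selected with probability proportional to $p_{x_j}$. Haviv and van der Wal \cite{HW} showed that
\begin{equation}\label{eq:RP}
w_k=W_0+\sum_i\rho_i(w_i+w_k)\frac{p_i}{p_i+p_k}.
\end{equation}

\subsection{Head of line priority jump (HOL-PJ) policy}
With delay requirements $D_1<\dots<D_N$, a class $k$ customer who arrives at time $\tau$ joins the tail of queue $m\le k$ at time $\tau+D_k-D_m$, unless already served. The queues have strict priority in the order $1,\dots,N$ \cite{LK}. Every customer enters queue $m$ exactly $D_m$ time units before its due date $\tau+D_k$. Hence the server always takes the customer whose waiting time most exceeds its requirement. We use this description for general $X$, with $D_x=\theta(x)$. HOL-PJ and EDD then have the same sample paths, and each statement about EDD applies to both.

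\subsection{Probabilistic priority (PP) policy}
Put $\omega_x=e^{-\theta(x)}$. One of the classes present is drawn with probability proportional to $\omega_x$, and its oldest customer is served. Polling probabilities $p_1,\dots,p_{N-1}$, $p_N=1$ as in \cite{JTK} correspond to $\omega_i=p_i\prod_{j<i}(1-p_j)$, with the shares of empty queues redistributed proportionally.

\section{Completeness and equivalence of the parametrized policies}\label{sec:results}

We first show that the schemes fill $\cA$. We then prove uniqueness of the parameter, scheme by scheme, and combine the results in Theorem \ref{thm:main}.

\subsection{Completeness}
The levels of a parameter can be read from its mean waiting times.

\begin{lem}\label{lem:tight}
In each of the five schemes, $A$ is tight for $w^d$ if and only if $d(y,x)=+\infty$ for a.e.\ $(x,y)\in A\times A^c$. Two parameters that give the same mean waiting times, in the same scheme or in different schemes, can be represented with the same level function.
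\end{lem}
\begin{proof} See Appendix \ref{app:lem}. \end{proof}

So the boundary of $\cA$ cannot be reached without levels. With them, nothing is missed.

\begin{thm}\label{thm:complete}
For each of DDP, EDD, HOL-PJ, RP and PP, the map $d\mapsto w^d$ is continuous from $\cD$ onto $\cA\subset L^1(\nu)$. The parameter $d$ is ordinary if and only if $w^d$ is interior.
\end{thm}
\begin{proof} See Appendix \ref{app:thm}. \end{proof}

\subsection{Relative priority and delay dependent priority policies}
For a given parameter, with waiting times $W_x$ and means $w(x)$, define for $t\in[-\infty,\infty]$
\begin{align*}
H^{RP}_{xy}(t)&=\frac{w(x)+w(y)}{2-\rho}\tanh\frac t2,\\
H^{DDP}_{xy}(t)&=w(x)\big(1-e^{-t^+}\big)-w(y)\big(1-e^{-t^-}\big),\\
H^{EDD}_{xy}(t)&=E\min(W_x,t^+)-E\min(W_y,t^-),
\end{align*}
where $t^{\pm}=\max(\pm t,0)$. Each kernel is bounded, is continuous in $t$, and satisfies $H_{xy}(t)=-H_{yx}(-t)$.

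\begin{lem}\label{lem:pair}
Consider one of the schemes RP, DDP and EDD, and let $H$ be its kernel.
\begin{enumerate}
\item[(a)] For every $d\in\cD$ and a.e.\ $x$,
\begin{equation}\label{eq:pair}
w^d(x)=\Wb+\int H_{xy}\big(d(x,y)\big)\,\nu(dy).
\end{equation}
\item[(b)] If $d$ and $d'$ give the same mean waiting times and the same kernel, then $d=d'$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix \ref{app:lem}. \end{proof}

The kernels of RP and DDP depend only on the means. Part (b) therefore gives the following.

\begin{thm}\label{thm:RP}
Under RP, and under DDP, $w^d=w^{d'}$ implies $d=d'$.
\end{thm}

\subsection{EDD and HOL-PJ dynamic priority policies}
The EDD kernel depends on whole distributions, so Lemma \ref{lem:pair}(b) cannot be applied yet. We need to know how these distributions respond to the urgency numbers. Customer by customer there is no monotonicity. Postponing a due date can exchange a short service with a long one, and a later, more urgent arrival may then be blocked for longer. In distribution, however, monotonicity holds. We write $\lst$ for the usual stochastic order.

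\begin{lem}[Comparison theorem]\label{lem:compare}
Consider EDD with a fixed level function. If $\theta\le\theta'$, then for a.e.\ $x$
\[
W_x^{\theta'}-\theta'(x)\ \lst\ W_x^{\theta}-\theta(x).
\]
In particular, $W_x^{\theta'}\lst W_x^\theta$ for a.e.\ class whose urgency number is unchanged.
\end{lem}
\begin{proof} See Appendix \ref{app:lem}. \end{proof}

Together with the conservation law, this lifts equality of means to equality of distributions.

\begin{lem}\label{lem:laws}
Under EDD, if $w^d=w^{d'}$, then $W_x^d$ and $W_x^{d'}$ have the same distribution for a.e.\ $x$.
\end{lem}
\begin{proof} See Appendix \ref{app:lem}. \end{proof}

Two EDD parameters with the same means thus have the same kernel, and Lemma \ref{lem:pair}(b) applies.

\begin{thm}\label{thm:EDD}
Under EDD, and under HOL-PJ, $w^d=w^{d'}$ implies $d=d'$.
\end{thm}

\subsection{Equivalence}
We can now state the main result.

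\begin{thm}\label{thm:main}
Consider the non-preemptive M/G/1 queue of Section \ref{sec:model}, with any standard Borel set of classes $X$, $\rho<1$ and $W_0<\infty$. For each of EDD, HOL-PJ, RP and DDP, the map $d\mapsto w^d$ is a continuous bijection from $\cD$ onto $\cA$. Hence, between any two of these schemes, there is exactly one transformation of parameters that preserves the mean waiting times. It is a bijection, and it preserves the levels.

If $X$ is finite or countable, all these bijections are homeomorphisms. For $N$ classes, $\theta\mapsto w^\theta$ is a homeomorphism from $\R^N/\R(1,\dots,1)$ onto the relative interior of the polytope $\cA$.
\end{thm}
\begin{proof} See Appendix \ref{app:thm}. \end{proof}

\section{Applications of the complete policies}\label{sec:appl}

By Theorem \ref{thm:main}, a control problem whose objective and constraints involve only mean waiting times can be solved in two steps: optimize over $\cA$, and then find the parameter that achieves the optimum. This section deals with the second step.

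\subsection{Synthesis of urgency numbers}
Let $w\in\cA$ be a target. A natural adjustment is to tighten the due dates of the classes that wait too long and to relax the others. Fix $M\ge1$, start from global first come first served, and use ordinary EDD parameters:
\begin{equation}\label{eq:iter}
\theta_0=0,\qquad \theta_{k+1}=\frac{M}{M+1}\big(\theta_k+w-w^{\theta_k}\big).
\end{equation}
Each step needs the mean waiting times under the current policy, which we assume are available exactly. The damping keeps the urgency numbers bounded even if $w$ is a boundary point.

\begin{thm}\label{thm:synEDD}
For every $w\in\cA$, $M\ge 1$ and $k\ge0$,
\[
\|w^{\theta_k}-w\|_{L^2(\nu)}\le\varepsilon_M+2MR\,e^{-k/(M+1)},\qquad
\varepsilon_M^2=\frac\Lambda2\,E\Big[B^2\min\Big(\frac BM,2R\Big)\Big],
\]
and $\varepsilon_M\to0$ as $M\to\infty$. If $\int E(S^3\mid x)\lambda(dx)<\infty$, the error is at most $\varepsilon$ when $M=\lceil2\Lambda EB^3/\varepsilon^2\rceil$ and $k\ge(M+1)\log(4MR/\varepsilon)$.
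\end{thm}
\begin{proof} See Appendix \ref{app:thm}. \end{proof}

The bound depends only on the total arrival rate and the overall service time distribution. It is the same for every target and for every division of the traffic into classes.

\subsection{Synthesis of relative priorities}
For RP with finitely many classes, no evaluation of the queue is needed.

\begin{thm}\label{thm:synRP}
Let $X=\{1,\dots,N\}$ and $w\in\cA$. Every tight set is an initial segment of the classes sorted by increasing $w_i$. Let $\ell_i$ be the number of tight sets that do not contain $i$, and put
\[
c_i=w_i-\Wb-\frac1{2-\rho}\sum_j\rho_j(w_i+w_j)\operatorname{sgn}(\ell_i-\ell_j).
\]
Then RP with $(\ell,\theta)$ achieves $w$ if and only if $\theta$ minimizes the convex function
\[
\Phi(\theta)=\frac2{2-\rho}\sum_{i<j:\ \ell_i=\ell_j}\rho_i\rho_j(w_i+w_j)\log\cosh\frac{\theta_i-\theta_j}2-\sum_i\rho_ic_i\theta_i .
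\]
A minimizer exists and is unique up to an additive constant on each level.
\end{thm}
\begin{proof} See Appendix \ref{app:thm}. \end{proof}

Up to constants, $\Phi$ is a negative Bradley--Terry log-likelihood in which the number of comparisons between $i$ and $j$ is proportional to $\rho_i\rho_j(w_i+w_j)$. Taking $w$ from \eqref{eq:DDP} gives the transformation from DDP to RP for $N$ classes.

\subsection{Scheduling with known service times}
Take $X=(0,\infty)$ and let $G_x$ be the point mass at $x$. An admissible policy may then use the service times of all the customers present, and $w(x)$ is the mean waiting time of a job of size $x$. Theorem \ref{thm:main} takes the following form.

\begin{cor}
In a stable M/G/1 queue with known job sizes of finite second moment, the mean waiting time as a function of size under any admissible policy is reproduced, for a.e.\ size, by exactly one size based EDD parameter and by exactly one size based RP parameter.
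\end{cor}

\section{Discussion}\label{sec:disc}
The completeness and equivalence found in \cite{GHV} for two classes hold for any set of classes, once strict priority levels are admitted on the boundary. EDD, HOL-PJ, RP and DDP are one-to-one parametrizations of the same region. For EDD, this rests on the stochastic monotonicity of lateness, which also gives a synthesis algorithm.

Three questions are left open. We have not shown that the PP parameter is unique when there are more than two classes. We have not shown that the map $w\mapsto d$ is continuous when $X$ is uncountable. Finally, Theorem \ref{thm:synEDD} counts exact evaluations of mean waiting times, and it would be useful to analyse a version of \eqref{eq:iter} driven by the observed waiting times.

\appendix

\section{The extended parameter space}\label{app:par}

Let $X_0$ be the set of points of $X$ that are not atoms of $\nu$.

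\paragraph{A common form of the schemes.}
At a decision time $t$, give each waiting customer a number $\xi_j$. It equals $\tau_j$ for EDD and $-\log(t-\tau_j)$ for DDP. For RP and PP it is the logarithm of a fresh standard exponential variable, and for PP only the oldest customer of each class takes part. In every scheme, $j$ is preferred to $i$ when
\begin{equation}\label{eq:prefer}
d(x_j,x_i)<\xi_i-\xi_j ,
\end{equation}
and the customer preferred to all the others is served. Ties have probability zero. For RP and PP this is clear. For EDD and DDP it holds because each decision time is $\tau_1$ plus a sum of service times, while the interarrival times have a density and are independent of the classes and service times.

\paragraph{Tagged customers.}
Since arrivals are Poisson, $W_x$ can be taken to be the waiting time of an extra class $x$ customer inserted into the stationary queue at a fixed time. Until it is selected, this customer does not change the schedule of the others. (For PP we use this only when $x\in X_0$, so that it is alone in its class.) By \eqref{eq:prefer}, for each ordinary $\theta$ there is a non-decreasing function $\psi_\theta$ with
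\begin{equation}\label{eq:psi}
w^\theta(x)=\psi_\theta(\theta(x)),\qquad x\in X_0 .
\end{equation}

\paragraph{Approximation.}
Let $[t]_n$ be $\lfloor nt\rfloor/n$ truncated to $[-n,n]$. Given $(\ell,\theta)$, the function
\begin{equation}\label{eq:approx}
\theta_n=n[\ell]_n+[\theta]_n
\end{equation}
takes finitely many values, and $\theta_n(x)-\theta_n(y)\to d(x,y)$ for all $x,y$. So the ordinary parameters are dense in $\cD$. Under EDD, RP and DDP, classes with the same value of $\theta_n$ can be merged, which gives an M/G/1 queue with finitely many classes.

\begin{lem}\label{lem:cont}
In each scheme, if $d_n\to d$ in $\cD$, then
\[
\delta_n(x):=\int_0^\infty\big|P(W_x^{d_n}>t)-P(W_x^d>t)\big|\,dt
\]
tends to $0$ in $L^1(\nu)$. In particular $w^{d_n}\to w^d$ in $L^1(\nu)$.
\end{lem}
\begin{proof}
By passing to subsequences, it suffices to treat the case $d_n\to d$ a.e. Run all the policies on the same busy period with the same exponential variables. The classes of successive arrivals are independent with law $\lambda/\Lambda$. So almost surely $d_n(x_j,x_i)\to d(x_j,x_i)$ for all $i\ne j$. The busy period has finitely many decisions, and under $d$ there are no ties in \eqref{eq:prefer}. By induction over the decisions, the service orders under $d_n$ and $d$ agree for all large $n$, almost surely.

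Apply \eqref{eq:cycle} to both policies with
\[
\varphi(x,s)=\int_0^s\operatorname{sgn}\big(P(W_x^{d_n}>t)-P(W_x^d>t)\big)\,dt
\]
and subtract. This function is 1-Lipschitz in $s$, each waiting time lies in $[0,B]$, and $\sum_jS_j=B$. Hence
\[
\int\delta_n\,d\nu\le\gamma\,E\big[B^2\,\mathbf 1\{\text{the two orders differ}\}\big],
\]
which tends to $0$ by dominated convergence.
\end{proof}

\begin{lem}\label{lem:compact}
Let $v:X\to\R$, and let $\theta_n$ be ordinary parameters such that $\theta_n(x)\le\theta_n(y)$ whenever $x,y\in X_0$ and $v(x)\le v(y)$. Then a subsequence converges in $\cD$, with its gaps converging a.e.
\end{lem}
\begin{proof}
Choose a finite or countable set $\{q_k\}\subset X$ that contains all atoms and meets every set $X_0\cap v^{-1}(I)$ of positive measure, where $I$ is an interval or a point. It is enough to do this for open intervals with rational ends and for the countably many points of positive mass. By Helly's theorem and a diagonal argument, along a subsequence the limits
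\[
\alpha_k(x)=\lim_n\big(\theta_n(x)-\theta_n(q_k)\big)\in[-\infty,\infty]
\]
exist for all $x$ and $k$. Let $e_k(x)$ be $-1$, $0$ or $1$ according as $\alpha_k(x)$ is $-\infty$, finite or $+\infty$. Put $\ell(x)=\sum_k2^{-k}e_k(x)$. Let $\theta(x)$ be the first finite $\alpha_k(x)$, or $0$ if there is none.

If $e_k(x)>e_k(y)$ for some $k$, then $\theta_n(x)-\theta_n(y)\to+\infty$. This forces $e_m(x)\ge e_m(y)$ for all $m$, so $\ell(x)>\ell(y)$. If the sequences $e(x)$ and $e(y)$ are equal and have a zero entry, then $\ell(x)=\ell(y)$ and $\theta_n(x)-\theta_n(y)\to\theta(x)-\theta(y)$. In both cases the gap converges to that of $(\ell,\theta)$.

It remains to consider pairs with $e(x)=e(y)=e$, where $e$ has no zero entry. The set $\{y:e(y)=e\}$ contains no $q_k$, because $e_k(q_k)=0$. So it lies in $X_0$, and by monotonicity it has the form $X_0\cap v^{-1}(I)$. By the choice of the $q_k$ it is null. By Fubini's theorem the remaining pairs form a null set.
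\end{proof}

\section{Proofs of lemmas}\label{app:lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cons}}]
The waiting time of customer $i$ is the residual service time found on arrival plus $\sum_{j:\,j\to i}S_j$. Multiply by $S_i$, sum over the customers with $x_i\in A$, and apply $\gamma E$. By \eqref{eq:cycle} the left side becomes $\int_Aw\,d\nu$, which is at most $\gamma EB^2<\infty$.

Poisson arrivals see time averages, so the residual service times contribute $\nu(A)W_0$. The terms with $x_j\notin A$ contribute $\Delta(A)$. The terms with $x_j\in A$ count $S_iS_j$ once for each unordered pair of customers from $A$ who wait at the same time. Charge such a pair to the later arrival. The contribution is then $\nu(A)$ times the time average of the waiting work from $A$. That average is $\gamma E\sum_{j}S_jW_j\mathbf 1\{x_j\in A\}=\int_Aw\,d\nu$. Thus
\[
\int_Aw\,d\nu=\nu(A)W_0+\Delta(A)+\nu(A)\int_Aw\,d\nu .\qedhere
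\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:tight}}]
By Lemma \ref{lem:cons}, $A$ is tight if and only if $\Delta(A)=0$. This holds if $d(y,x)=+\infty$ a.e.\ on $A\times A^c$. Otherwise there are $c,\eta\in(0,\infty)$ such that
\[
\Gamma=\{(x,y)\in A\times A^c:\ d(y,x)\le c,\ G_y((\eta,\infty))>0\}
\]
has positive measure. We show that $\Delta(A)>0$.

For RP, PP and DDP, consider the following event, which has positive probability. Exactly two customers arrive during the first service, of classes $y$ and $x$ with $(x,y)\in\Gamma$, and at the end of that service the age of $x$ is less than $e^{-c}$ times the age of $y$. On this event $y$ is selected while $x$ waits, surely under DDP and with positive probability under RP and PP.

For EDD, let the busy period begin at time $0$ and take $n$ with $(n-1)\eta>c+2\eta$. By Fubini's theorem the following event has positive probability. The first $n$ customers arrive in $[0,\eta)$ and have service times above $\eta$. The next customer arrives in $(c+\eta,c+2\eta)$. The classes $y_1,\dots,y_n,x$ of these customers satisfy $(x,y_k)\in\Gamma$ for all $k$. On this event each of the first $n$ customers is preferred to customer $n+1$. The last of them to be served starts after time $(n-1)\eta$, when customer $n+1$ is waiting. This proves the first assertion.

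Now let $d$ and $d'$, represented by $(\ell,\theta)$ and $(\ell',\theta')$, give the same $w$. For each rational $q$ the set $\{\ell\le q\}$ is tight for $w$. So $d'(y,x)=+\infty$ for a.e.\ pair with $\ell(x)\le q<\ell(y)$. Thus $d=+\infty$ implies $d'=+\infty$ a.e., and the converse holds by symmetry. Hence $(\ell,\theta')$ represents $d'$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:pair}}]
(a) Suppose first that $d$ is ordinary and $\theta$ takes finitely many values. After merging classes, \eqref{eq:pair} is \eqref{eq:DDP} for DDP and \eqref{eq:EDD} for EDD. For RP, substitute
\[
\frac{p_i}{p_i+p_k}=\frac12+\frac12\tanh\frac{\theta_k-\theta_i}2
\]
in \eqref{eq:RP}, and use $\sum_i\rho_iw_i=\rho\Wb$ and $W_0=(1-\rho)\Wb$. This gives
\[
(2-\rho)(w_k-\Wb)=\sum_i\rho_i(w_i+w_k)\tanh\frac{\theta_k-\theta_i}2,
\]
which is \eqref{eq:pair}.

For general $d$, take the approximations \eqref{eq:approx}, with gaps $d_n$ and kernels $H^n$. In all three schemes $|H^n_{xy}(t)-H_{xy}(t)|\le\delta_n(x)+\delta_n(y)$ for every $t$. Also $H_{xy}(d_n(x,y))\to H_{xy}(d(x,y))$ boundedly. By Lemma \ref{lem:cont}, both sides of \eqref{eq:pair} converge in $L^1(\nu)$.

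(b) By Lemma \ref{lem:tight}, represent $d$ and $d'$ by $(\ell,\theta)$ and $(\ell,\theta')$. We claim that $H_{xy}$ is strictly increasing on $\R$ for a.e.\ pair with $\ell(x)=\ell(y)$. For RP and DDP this follows from $w\ge W_0>0$.

For EDD, note that a.e.\ such pair lies in a level of positive measure. For a.e.\ $x$ in such a level, the set $\{y:d(y,x)\le0\}$ has positive measure. Insert a class $x$ customer at time $0$. For some $\eta>0$ and every $n$, there is a positive probability that $n$ customers from this set, with service times above $\eta$, arrive in $(-\eta,0)$. They are all served before the inserted customer, so that $W_x\ge(n-1)\eta$. Hence $P(W_x>t)>0$ for all $t$, and the claim follows.

Let $g=\theta'-\theta$ and, for rational $c$, let $A=\{g>c\}$. Subtract the two versions of \eqref{eq:pair} and integrate over $x\in A$. The integral over $A\times A$ vanishes by antisymmetry, so
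\[
\int_A\int_{A^c}\big[H_{xy}(d'(x,y))-H_{xy}(d(x,y))\big]\,\nu(dy)\,\nu(dx)=0 .
\]
The integrand is zero if $\ell(x)\ne\ell(y)$. If $\ell(x)=\ell(y)$, then $d'(x,y)-d(x,y)=g(x)-g(y)>0$ and the integrand is a.e.\ positive. So the pairs with $\ell(x)=\ell(y)$ and $g(x)>c\ge g(y)$ form a null set. As $c$ is arbitrary, $g(x)=g(y)$ for a.e.\ pair on a common level. This says that $d=d'$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:compare}}]
In Steps 1 and 2 there are $N$ classes on one level, with urgency numbers $u_i$.

\medskip\noindent\emph{Step 1: two integral equations.}
Consider the stationary queue on the whole time axis, and put $a_i=-u_i$. Call a customer \emph{urgent} if its due date is negative. A class $i$ customer is urgent if it arrives before $a_i$. Let $O$ be the closed set of times at which the system is empty, or a customer arrives to an empty system, or a non-urgent customer enters service. For $a\le s$ put
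\[
F(a,s)=P\big(O\cap[a,s]\neq\emptyset\big),
\qquad
h_i(s)=\begin{cases}1-\rho,&s<a_i,\\ F(a_i,s),&s\ge a_i.\end{cases}
\]
A class $i$ customer inserted at time $a_i$ has due date $0$. It is selected as soon as the server is free and no urgent customer is waiting, that is, at the first point of $O$ in $[a_i,\infty)$. Therefore
\begin{equation}\label{eq:late}
P(W_i-u_i\le s)=h_i(s)\,\mathbf 1\{s\ge a_i\}.
\end{equation}

We next show that the class $i$ service starts that belong to $O$ have mean measure $\lambda_ih_i(r)\,dr$. An urgent customer starts at a point of $O$ only by arriving to an empty system. This gives the density $\lambda_i(1-\rho)$ for $r<a_i$. The non-urgent customers arrive at rate $\lambda_i$ from time $a_i$ on. All their starts belong to $O$, and by stationarity their waiting times have the law of $W_i$. This gives the density $\lambda_iP(W_i\le r-a_i)=\lambda_ih_i(r)$ for $r\ge a_i$.

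Just after such a start, at time $r$, no urgent customer is waiting. Let $S$ be the service time that has begun, and let $U(r,t]$ be the total service time of the urgent arrivals in $(r,t]$. The next point of $O$ is
\[
T=\inf\{t>r:\ S+U(r,t]\le t-r\}.
\]
Given the history observed up to the start, $S$ has law $G_i$ and the later arrivals form an independent Poisson process. So the conditional probability of $T>s$ is a deterministic function $Q_i(r,s)$.

At time $s$ the system is empty with probability $1-\rho$. Otherwise the last point of $O$ in $(-\infty,s]$ is a service start, and it is the only start in $O\cap(-\infty,s]$ with $T>s$. This start lies either in $[a,s]$ or before $a$. Taking the expected number of starts of each kind gives
\begin{align}
F(a,s)&=1-\rho+\int_a^s\sum_i\lambda_ih_i(r)Q_i(r,s)\,dr,\label{eq:V1}\\
1-F(a,s)&=\int_{-\infty}^a\sum_i\lambda_ih_i(r)Q_i(r,s)\,dr.\label{eq:V2}
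\end{align}

\medskip\noindent\emph{Step 2: raising one urgency number.}
Raise $u_k$ so that $a_k$ moves to $b<a_k$, and suppose that no $a_j$ lies in $(b,a_k)$. Mark the quantities of the new system with primes. The process $U$ loses the class $k$ arrivals in $[b,a_k)$ and is otherwise unchanged. Hence
\begin{equation}\label{eq:Q}
Q_i'(r,s)\le Q_i(r,s),\qquad\text{with equality if } s\le b\ \text{ or }\ r\ge a_k .
\end{equation}
We show that $h_j'\ge h_j$ for all $j$.
\begin{enumerate}
\item[(i)] For $s\le b$, by \eqref{eq:V1} and \eqref{eq:Q}, both $h$ and $h'$ solve the system
\[
h_j(s)=1-\rho+\int_{\min(a_j,s)}^s\sum_i\lambda_ih_i(r)Q_i(r,s)\,dr,\qquad j=1,\dots,N.
\]
Both are bounded, and both equal $1-\rho$ for all sufficiently negative $s$. By Gronwall's inequality, $h'=h$ on $(-\infty,b]$.

\item[(ii)] Let $a\le b$. By (i), \eqref{eq:V2} and \eqref{eq:Q}, we have $F'(a,s)\ge F(a,s)$ for all $s\ge a$. So $h_j'\ge h_j$ for each $j$ with $a_j\le b$. For class $k$ and $s\ge b$,
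\[
h_k'(s)=F'(b,s)\ge F(b,s)\ge h_k(s),
\]
because $F(a,s)$ is non-increasing in $a$ and is at least $1-\rho$.

\item[(iii)] Each remaining class has $j\ne k$ and $a_j\ge a_k$. For $s<a_j$ we have $h_j(s)=h_j'(s)$. For $s\ge a_j$, \eqref{eq:V1} and \eqref{eq:Q} give
\[
h_j(s)-h_j'(s)=\int_{a_j}^s\sum_i\lambda_i\big(h_i(r)-h_i'(r)\big)Q_i(r,s)\,dr .
\]
\end{enumerate}
Let $\zeta(s)=\max_j(h_j(s)-h_j'(s))^+$. By (i)--(iii), $\zeta=0$ on $(-\infty,b]$ and $\zeta(s)\le\Lambda\int_b^s\zeta(r)\,dr$ for $s\ge b$. Gronwall's inequality gives $\zeta=0$. Since $a_j'\le a_j$, \eqref{eq:late} now shows that $W_j'-u_j'\lst W_j-u_j$ for all $j$. Any increase of the vector $u$ is a finite sequence of moves of this type. So the lemma holds for finitely many classes on one level.

\medskip\noindent\emph{Step 3: the general case.}
Form $\theta_n$ and $\theta_n'$ from $(\ell,\theta)$ and $(\ell,\theta')$ as in \eqref{eq:approx}. Then $\theta_n\le\theta_n'$. Merge classes according to the value of $(\theta_n,\theta_n')$, apply Step 2, and cancel $n[\ell(x)]_n$. For a.e.\ $x$ this gives
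\[
W_x^{\theta_n'}-[\theta'(x)]_n\ \lst\ W_x^{\theta_n}-[\theta(x)]_n,
\]
where $\theta_n$ and $\theta'_n$ are ordinary parameters. By Lemma \ref{lem:cont}, along a subsequence both sides converge in distribution to the two sides of the assertion, for a.e.\ $x$. The stochastic order is preserved in the limit.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:laws}}]
By Lemma \ref{lem:tight}, represent the two parameters by $(\ell,\theta)$ and $(\ell,\theta')$, and keep $\ell$ fixed. Let $w$ be their common mean, and put $g=\theta'-\theta$. For rational $c$ put $\theta_c=\max(\theta+c,\theta')$. Adding a constant to $\theta$ does not change the policy. Applying Lemma \ref{lem:compare} to $\theta+c\le\theta_c$ and to $\theta'\le\theta_c$, we get, for a.e.\ $x$ and all rational $c$,
\begin{equation}\label{eq:two}
W_x^{\theta_c}\lst W_x^\theta+(g(x)-c)^+,\qquad W_x^{\theta_c}\lst W_x^{\theta'}+(c-g(x))^+ .
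\end{equation}
At each $x$ one of the two shifts is zero, so $w^{\theta_c}\le w$ a.e. Both functions have integral $\rho\Wb$, so they are equal a.e.

Stochastically ordered variables with the same finite mean have the same law. For $c\ge g(x)$, the first relation in \eqref{eq:two} therefore shows that $W_x^{\theta_c}$ has the law of $W_x^\theta$. The second then gives $W_x^\theta\lst W_x^{\theta'}+c-g(x)$. Let $c$ decrease to $g(x)$ to obtain $W_x^\theta\lst W_x^{\theta'}$. The means are equal, so the laws are equal.
\end{proof}

\section{Proofs of theorems}\label{app:thm}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:complete}}]
Continuity is Lemma \ref{lem:cont}. The statement on ordinary parameters follows from Lemma \ref{lem:tight}, applied in one direction to the sets $\{\ell\le q\}$. It remains to achieve a given $w\in\cA$. Take a version of $w$ that satisfies \eqref{eq:bounds} everywhere.

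Enumerate the atoms of $\nu$. Let $\mathcal P_n$ be the finite partition of $X$ whose cells are each of the first $n$ atoms, the set of all remaining atoms, and the sets $X_0\cap\{\lfloor nw\rfloor=k\}$. Delete from $X$ the countably many null cells of all these partitions. Let $\Pi_n$ replace a function by its $\nu$-averages over the cells of $\mathcal P_n$. The functions that are constant on cells and bounded in absolute value by $nR$ form a finite dimensional cube. By Lemma \ref{lem:cont} and \eqref{eq:bounds}, the map $\theta\mapsto n\Pi_n(w-w^\theta)$ is continuous from this cube to itself. Brouwer's theorem gives an ordinary parameter $\theta_n$ with
\begin{equation}\label{eq:fixed}
\theta_n=n\,\Pi_n\big(w-w^{\theta_n}\big).
\end{equation}

By \eqref{eq:psi}, $w^{\theta_n}$ is constant on the cells contained in $X_0$. So on $X_0$ equation \eqref{eq:fixed} reads
\[
\theta_n+n\psi_{\theta_n}(\theta_n)=n\Pi_nw .
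\]
The left side is a strictly increasing function of $\theta_n$, and the right side is a non-decreasing function of $w$. Hence Lemma \ref{lem:compact} applies with $v=w$. Along a subsequence, the gaps of $\theta_n$ converge a.e.\ to some $d\in\cD$, and $w^{\theta_n}\to w^d$ in $L^1(\nu)$.

Put $z=w-w^d$. The quantity $|\theta_n/n-(w-w^{\theta_n})|$ is at most $1/n$ on $X_0$ and is zero on the first $n$ atoms. It is at most $2R$ on the other atoms, whose total mass tends to zero. So $\theta_n/n\to z$ in $L^1(\nu)$, and a.e.\ along a further subsequence.

Let $A=\{z<0\}$. For a.e.\ $(x,y)\in A\times A^c$ we have $(\theta_n(y)-\theta_n(x))/n\to z(y)-z(x)>0$, so $d(y,x)=+\infty$. By Lemma \ref{lem:tight}, $A$ is tight for $w^d$. Since $w\in\cA$,
\[
\int_Az\,d\nu=\int_Aw\,d\nu-f(\nu(A))\ge0 .
\]
Thus $\nu(A)=0$. Finally $\int z\,d\nu=0$, so $z=0$ a.e.\ and $w^d=w$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
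The maps are continuous and onto by Theorem \ref{thm:complete}, and one-to-one by Theorems \ref{thm:RP} and \ref{thm:EDD}. The transformation between two schemes is one of these maps followed by the inverse of the other. It preserves levels by Lemma \ref{lem:tight}.

If $X$ is finite or countable, we may assume that $X_0$ is empty. By Lemma \ref{lem:compact}, every sequence of ordinary parameters then has a convergent subsequence. The ordinary parameters are dense in the metrizable space $\cD$, so $\cD$ is compact. A continuous bijection from a compact space to a metric space is a homeomorphism.

For $N$ classes, the ordinary parameters form the space $\R^N/\R(1,\dots,1)$, and by Theorem \ref{thm:complete} their image is the set of interior points. The constant vector $\Wb$ satisfies all the inequalities in \eqref{eq:region} with $\emptyset\ne A\ne X$ strictly, so this set is the relative interior of the polytope.
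\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:synEDD}}]
Define $\mathcal T\theta=\theta+w-w^\theta$ on $L^\infty(\nu)$. By Lemma \ref{lem:compare}, $\mathcal T$ preserves order. Also $\mathcal T(\theta+c)=\mathcal T\theta+c$ for constants $c$. Applying $\mathcal T$ to $\theta\le\theta'+\|\theta-\theta'\|_\infty$ and to the symmetric inequality gives
\[
\|\mathcal T\theta-\mathcal T\theta'\|_\infty\le\|\theta-\theta'\|_\infty,
\qquad\text{hence}\qquad
\|w^\theta-w^{\theta'}\|_\infty\le2\|\theta-\theta'\|_\infty .
\]
So $\frac M{M+1}\mathcal T$ is a contraction. Its fixed point $\theta^*$ satisfies $\theta^*=Mz$, where $z=w-w^{\theta^*}$. By \eqref{eq:bounds}, $|z|\le R$. Therefore
\begin{equation}\label{eq:geo}
\|w^{\theta_k}-w^{\theta^*}\|_\infty\le2\Big(\frac M{M+1}\Big)^k\|\theta^*\|_\infty\le2MR\,e^{-k/(M+1)} .
\end{equation}

We now bound $z$. Let $A_c=\{z\le c\}$, and let $\Delta$ refer to EDD with parameter $\theta^*$. Since $w\in\cA$, Lemma \ref{lem:cons} gives $-\int_{A_c}z\,d\nu\le\Delta(A_c)/(1-\rho)$. Integrate over $c\in[-R,R]$. On the left we get $-\int z(R-z)\,d\nu=\int z^2\,d\nu$, because $\int z\,d\nu=0$. Thus
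\[
\int z^2\,d\nu\le\frac1{1-\rho}\int_{-R}^R\Delta(A_c)\,dc=\Lambda\,E\sum_{j\to i}S_iS_j\big(z(x_j)-z(x_i)\big)^+ .
\]
If $j\to i$, then $\tau_j+Mz(x_j)\le\tau_i+Mz(x_i)$. Both customers arrive in the same busy period, so $z(x_j)-z(x_i)\le\min(B/M,2R)$. Each unordered pair occurs at most once in the sum, so $\sum_{j\to i}S_iS_j\le B^2/2$. Hence $\|z\|_{L^2(\nu)}\le\varepsilon_M$. Together with \eqref{eq:geo} and $\nu(X)<1$, this proves the error bound.

Since $EB^2<\infty$, dominated convergence gives $\varepsilon_M\to0$. If service times have a finite third moment, then so does the M/G/1 busy period, and $\varepsilon_M^2\le\Lambda EB^3/(2M)$. The stated choices of $M$ and $k$ make each of the two error terms at most $\varepsilon/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:synRP}}]
Let $A$ be tight, with $r=\nu(A)$, and let $i\in A$, $j\notin A$. The inequalities in \eqref{eq:region} for $A\setminus\{i\}$ and $A\cup\{j\}$, and the strict convexity of $f$, give
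\[
w_i\le\frac{f(r)-f(r-\rho_i)}{\rho_i}<f'(r)<\frac{f(r+\rho_j)-f(r)}{\rho_j}\le w_j .
\]
So $A$ is an initial segment.

By Theorem \ref{thm:main}, exactly one RP parameter achieves $w$. By Lemma \ref{lem:tight}, the tight sets are exactly the unions of its lowest levels. It is therefore represented by $(\ell,\theta^*)$, with $\ell$ as in the statement and some $\theta^*$. Now
\[
\frac1{\rho_i}\frac{\partial\Phi}{\partial\theta_i}=\frac1{2-\rho}\sum_{j:\,\ell_j=\ell_i}\rho_j(w_i+w_j)\tanh\frac{\theta_i-\theta_j}2-c_i ,
\]
and this vanishes at $\theta^*$ by \eqref{eq:pair}. It also vanishes at each vector obtained from $\theta^*$ by adding a constant on each level. Since $\Phi$ is convex, all these vectors are minimizers. There are no others, because $\log\cosh$ is strictly convex, so that $\Phi$ is strictly convex along every direction that is not constant on each level. The minimizers are thus exactly the $\theta$ for which $(\ell,\theta)$ represents the parameter that achieves $w$.
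\end{proof}

\end{document}
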